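\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fp}{\mathcal F_+}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the Uniqueness and Number of Latent Processes in a Random Counting Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
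How often does a counting distribution admit incompatible decompositions into independent latent processes, and how many such processes can it contain? We answer these questions as $N\to\infty$ for distributions on $\{0,\ldots,N\}$ obtained by normalizing i.i.d.\ positive weights. The weights are assumed to have an exponential moment and a density with power-law behavior at zero. This covers the uniform measure on the simplex and every symmetric Dirichlet law with fixed parameter.

We prove that the factorization into positive atoms is nonunique with probability asymptotic to $\kappa N^{-2}$, where $\kappa=\frac{4\pi}{9\sqrt3}-\frac13$ for the uniform measure. In this event there are typically exactly two atomizations, and we find the limiting law of their latent entropies. For each fixed $\ell\ge2$, a decomposition into $\ell$ processes exists with probability asymptotic to $c_\ell N^{-\lfloor\ell^2/4\rfloor}$. The exponents, and the constant $c_2=2$, are the same for all these weights. For the uniform measure every $c_\ell$ is an explicit rational number.

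Finally, every finite simplicial complex occurs as the pattern of compatibility among latent processes, with probability at least a negative power of $N$. The proofs rest on a rigidity theorem: with overwhelming probability, all factors but one of every positive factorization are nearly deterministic.
\end{abstract}

\section{Introduction}

A count with values in $\{0,\ldots,N\}$ is described by its generating polynomial
\[
  P(z)=\sum_{n=0}^Np_nz^n,\qquad p_n\ge0,\qquad P(1)=1.
\]
Writing the count as a sum of independent counts amounts to writing $P$ as a product of polynomials of the same kind. Klich \cite{Klich} ordered these products by refinement and studied the resulting \emph{positive factorization poset} $\Fp(P)$. His examples show that it may have several maximal elements, with different entropies. Separately, he computed the volume fraction $\mu_N$ of reducible polynomials in the simplex for $N=2,3$, and estimated it up to $N=14$. Taken together, these two themes suggest a question about the whole poset:
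\begin{quote}
If a counting distribution is drawn at random, how likely is it that its latent processes are ambiguous, and how many of them can there be?
\end{quote}

Positive factorizations were studied by Briggs \cite{Briggs} in connection with ligand binding. Their nonuniqueness is known through constructions. Cesarz, Chapman, McAdam and Schaeffer \cite{CCMS} showed that the lengths of the atomizations of one polynomial can have arbitrarily large ratios and gaps. Bausch and Cubitt \cite{BC} constructed polynomials of degree $4n$ with at least $n!$ atomizations. In the opposite direction, indecomposability is generic in the sense of Baire category \cite{PRV}, and almost all finite sets of nonnegative integers containing $0$ are not sumsets \cite{Shitov,BG}. The sumset results give no information here, because our distributions have full support. We know of no earlier estimate for the probability of nonuniqueness.

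\paragraph{Statistical motivation}
Let $L(P)$ be the largest number of factors in a positive factorization. Gouri\'eroux and Lu \cite{GL} show that, when $p_0p_N>0$, it is the largest number of mutually independent groups that $N$ binary units with total count $P$ can form. Thus $L(P)$ measures how much independence an observation allows. Uniqueness of the atomization decides whether the finest independent components can be identified from that observation.

\medskip
We obtain the following results for the ensembles of Definition~\ref{def:ens}, as $N\to\infty$.
\begin{enumerate}[leftmargin=2em]
\item The atomization is nonunique with probability $(\kappa+o(1))N^{-2}$, where $\kappa>0$ is an explicit integral. Outside probability $N^{-3+o(1)}$ only four posets occur (Theorem~\ref{thm:unique}). We also determine the latent entropies of the competing atomizations (Corollary~\ref{cor:entropy}).

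\item For fixed $\ell\ge2$ we have $\Pr(L\ge\ell)\sim c_\ell N^{-\lfloor\ell^2/4\rfloor}$ (Theorem~\ref{thm:number}). In this event $\ell-1$ of the factors are typically Bernoulli. Under the uniform measure their rescaled parameters converge to eigenvalues of real Wishart matrices. The case $\ell=2$ gives $\mu_N\sim2/N$. This settles the first open problem of \cite{Klich} for all symmetric Dirichlet laws with fixed parameter.

\item Every fixed finite simplicial complex is realized with probability at least $N^{-O(1)}$ (Theorem~\ref{thm:patterns}). Hence every finite nonempty multiset of integers $\ge2$ is the multiset of atomization lengths on a set of positive volume, in all large degrees.

\item With overwhelming probability, every positive factorization consists of one large factor and a nearly deterministic remainder (Theorem~\ref{thm:rigid}).
\end{enumerate}

Section~2 fixes the model and Section~3 proves rigidity. Section~4 computes the probability of extracting Bernoulli factors. Sections~5 and~6 treat the number and the uniqueness of latent processes, and Section~7 lists some remaining questions.

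\section{Random probability polynomials}

We use the terminology of \cite{Klich}. A \emph{probability polynomial} has nonnegative coefficients summing to one. A \emph{positive factorization} is an unordered product of nonconstant probability polynomials. A \emph{positive atom} has no such factorization with two or more factors. An \emph{atomization} is a factorization into positive atoms, that is, a maximal element of $\Fp(P)$. Its \emph{length} is its number of factors.

\begin{definition}[Admissible ensemble]\label{def:ens}
Let $X>0$ have a density $f$ with $f(x)\sim cx^{\alpha-1}$ as $x\downarrow0$, where $c,\alpha>0$, and assume $\E e^{\theta X}<\infty$ for some $\theta>0$. For independent copies $X_0,\ldots,X_N$ of $X$ put
\[
  F(z)=\sum_{n=0}^NX_nz^n,\qquad P=F/F(1).
\]
\end{definition}

Rescaling $X$ does not change $P$, so we normalize $f(x)\sim\alpha x^{\alpha-1}$. We set $m=\E X$, and $X_n=0$ for $n\notin[0,N]$. From now on $P$ is drawn from a fixed admissible ensemble and $N$ is large. Almost surely the zeros of $P$ are simple.

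\begin{example}
A gamma variable of shape $\alpha$ gives the Dirichlet$(\alpha,\ldots,\alpha)$ law. The density $f(x)=e^{-x}$ gives the uniform measure on the simplex. Weights uniform on $[0,1]$ are also admissible.
\end{example}

For a Laurent polynomial $G$, let $[G]_n$ be the coefficient of $z^n$. Inequalities between Laurent polynomials, and the norms $\|G\|_p$, refer to coefficients. For probability polynomials,
\begin{equation}\label{eq:sup}
  \|Q\|_\infty\|R\|_\infty\le\|QR\|_\infty\le\|Q\|_\infty .
\end{equation}
We use three scales:
\[
  M=\log^2N,\qquad \tau=(M^2/N)^{1/\alpha},\qquad \sigma=16\tau/m .
\]
For fixed $C,t>0$,
\begin{equation}\label{eq:cost}
  \Pr(X\le CM\sigma^t)=N^{-t+o(1)} .
\end{equation}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(N^{-K})$ for every $K$. In particular $\|F\|_\infty\le M$ w.o.p.

The following estimate is a standard coloring argument, as in \cite{Janson}.

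\begin{lemma}[Local sums]\label{lem:conc}
Fix $k$ and $\eta>0$. Let $D\subset\mathbb Z$ have at most $k$ elements. For $0\le n\le N$ let $Z_n\in[0,M]$ be a function of $(X_{n+d})_{d\in D}$, and put $Z=\sum_nZ_n$. If $\lambda\ge\E Z$, then
\[
  \Pr(|Z-\E Z|>\eta\lambda)\le2k^2e^{-c\lambda/M},\qquad c=c(k,\eta)>0 .
\]
\end{lemma}

\begin{proof}
Each translate of $D$ meets fewer than $k^2$ others. The $Z_n$ therefore split into $k^2$ families of independent variables. The sum of each family has variance at most $M\lambda$. Apply Bernstein's inequality to each family with deviation $\eta\lambda/k^2$.
\end{proof}

When we apply this lemma to sums of weights, we replace $X_n$ by $\bar X_n=\min(X_n,M)$, which w.o.p.\ changes nothing. For example, the following hold w.o.p. The ratio $F(1)/(mN)$ is within any fixed distance of $1$. The first and the last $\lfloor N/4\rfloor$ coefficients of $P$ each have total mass at least $1/5$. For a constant $C_0$,
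\begin{equation}\label{eq:flat}
  \|P\|_\infty\le C_0M/N,\qquad \|P\|_2^2\le C_0/N .
\end{equation}

\section{Structural results}

\subsection{Diffuse factors}

We first show that a product of two diffuse polynomials cannot account for much of $P$. The proof uses Maurey's sampling method \cite{Pisier}, which was applied to convolutions in \cite{CS}. Related statements about sumsets and random sets appear in \cite{KS}.

\begin{lemma}[No diffuse product]\label{lem:diffuse}
For every $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon)\in(0,1)$ such that the following holds w.o.p. If $U,V\ge0$ are polynomials of degree at most $N$ with
\[
  U(1),V(1)\le1,\qquad \|U\|_\infty,\|V\|_\infty\le\delta,\qquad UV\le P,
\]
then $U(1)V(1)\le\epsilon$.
\end{lemma}

\begin{proof}
Put $t=\epsilon m/4$ and $\beta=\Pr(X\le t)>0$, and define
\[
  \phi(G)=\sum_{n=0}^N\bigl(\beta-\mathbf 1\{X_n\le t\}\bigr)[G]_n .
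\]
W.o.p.\ \eqref{eq:flat} holds and at most $2\beta F(1)/m$ indices $n\in[0,N]$ have $X_n\le t$. A pair $U,V$ violating the conclusion then satisfies
\[
  \phi(UV)\ge\beta\epsilon-2\beta t/m=\beta\epsilon/2 .
\]

Fix $P$ and such a pair, and let $J=\lceil\delta N\rceil$. Let $\hat U$ be the average of $J$ independent samples, each equal to $z^i$ with probability $[U]_i$ and to $0$ with probability $1-U(1)$. Define $\hat V$ in the same way, independently. Write $\hat\E$ for expectation over the samples. Then $\hat\E\phi(\hat U\hat V)=\phi(UV)$. On the unit circle $\hat\E|\hat U|^2\le|U|^2+1/J$, and likewise for $V$. Since $\|U\|_2^2,\|V\|_2^2\le\delta$, Parseval's identity gives
\[
  \hat\E\|\hat U\hat V\|_2^2\le\|UV\|_2^2+\frac{2\delta}J+\frac1{J^2}\le\frac{C_0+3}N .
\]
With $\lambda=\beta\epsilon/(4C_0+12)$, some realization $G=\hat U\hat V$ therefore satisfies
\begin{equation}\label{eq:witness}
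  \phi(G)\ge\beta\epsilon/4+\lambda N\|G\|_2^2 .
\end{equation}

For a deterministic $G\ne0$, Hoeffding's inequality gives $\Pr(\phi(G)\ge s)\le\exp(-2s^2/\|G\|_2^2)$ for $s>0$. The square of the right side of \eqref{eq:witness} is at least $\beta\epsilon\lambda N\|G\|_2^2$. Hence \eqref{eq:witness} has probability at most $e^{-2\beta\epsilon\lambda N}$. All possible realizations lie in a deterministic set of size at most $\binom{N+1+J}{J}^2$. This is at most $e^{\beta\epsilon\lambda N}$ when $\delta$ is small, because $\beta$ and $\lambda$ do not depend on $\delta$. A union bound finishes the proof.
\end{proof}

\begin{lemma}[A dominant coefficient]\label{lem:dominant}
Fix $\epsilon\in(0,1)$. W.o.p., whenever $P=QR$ with probability polynomials $Q$ and $R$, one of them has a coefficient at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Let $\delta=\delta(\epsilon)$, and let $\delta'$ be the constant that Lemma~\ref{lem:diffuse} associates with $\delta/6$. For a set of integers $D\subset[-N,N]\setminus\{0\}$ with $|D|\le1/\delta'$ put
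\[
  S_D=\{n\in[0,N]:X_n\ge m,\ X_{n+d}\le\delta m/3\text{ for all }d\in D\}.
\]
Then $\E|S_D|\ge cN$, with $c>0$ independent of $D$. If $d\notin D\cup\{0\}$, then $X_{n+d}$ is independent of the event $n\in S_D$. There are $N^{O(1)}$ pairs $(D,d)$ with $|d|\le N$. By Lemma~\ref{lem:conc}, w.o.p.\ every $S_D$ is nonempty and
\begin{equation}\label{eq:SD}
  \sum_{n\in S_D}X_{n+d}\le2m|S_D|\qquad\text{for all }d\notin D\cup\{0\}.
\end{equation}

Let $P=QR$. By \eqref{eq:sup} and \eqref{eq:flat} we may assume $\|R\|_\infty\le\min(\delta,\delta')$. Write $Q=\sum q_iz^i$, and apply Lemma~\ref{lem:diffuse} with $V=R$ and with $U$ a partial sum of $Q$. The $q_i\le\delta$ have total mass at most $\epsilon$, and the $q_i\le\delta'$ have total mass at most $\delta/6$. It remains to show that at most one $q_i$ exceeds $\delta$.

Suppose $q_a,q_{a'}>\delta$ with $a\ne a'$. For every $j$ we have $F(1)[R]_j\le\delta^{-1}\min(X_{j+a},X_{j+a'})$. Put $d_i=a-i$ for $i\ne a$, and $d_a=a'-a$. All $d_i$ are nonzero, and
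\[
  X_n=F(1)\sum_iq_i[R]_{n-i}\le\delta^{-1}\sum_iq_iX_{n+d_i}.
\]
Average this over $n\in S_D$, where $D=\{d_i:q_i>\delta'\}$. Use the definition of $S_D$ when $d_i\in D$, and \eqref{eq:SD} otherwise. We obtain
\[
  m\le\delta^{-1}\Bigl(\frac{\delta m}3+\frac\delta6\cdot2m\Bigr)=\frac{2m}3,
\]
a contradiction.
\end{proof}

\subsection{Rigidity}

\begin{definition}[Minor factors]
A probability polynomial $Q$ is \emph{minor} if $\|Q\|_\infty\ge1/(1+\sigma)$. Equivalently,
\[
  Q=qz^a(1+W),\qquad W\ge0,\quad[W]_0=0,\quad W(1)\le\sigma,
\]
where $W$ is a Laurent polynomial. The \emph{type} of $Q$ is $(a,b)$, where $b=\deg Q-a$. A \emph{minor divisor} of $P$ is a nonconstant minor $Q$ such that $P/Q$ is a probability polynomial.
\end{definition}

By \eqref{eq:sup}, every positive factor of a minor polynomial is minor.

\begin{theorem}[Rigidity of positive factorizations]\label{thm:rigid}
In every admissible ensemble the following holds w.o.p. Each positive factorization of $P$ has exactly one factor that is not minor, and the product of all its other factors is minor.
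\end{theorem}

\begin{proof}
Let $S=\{n\in[0,N]:X_n\le\tau\}$ and $T_d=\sum_{n\in S}X_{n-d}$. We have $\E|S|\sim M^2$. For $0<|d|\le N/2$, the truncated version of $T_d$ has mean $(1+o(1))(1-|d|/N)mM^2$. By Lemma~\ref{lem:conc}, w.o.p.
\begin{equation}\label{eq:Td}
  T_0\le2\tau M^2,\qquad \tfrac14mM^2\le T_d\le2mM^2\quad(0<|d|\le N/2).
\end{equation}

Consider first $P=QR$. By Lemma~\ref{lem:dominant} with $\epsilon=1/17$, we may assume $Q=qz^a(1+W)$, where $W\ge0$ is supported on $[-a,b]\setminus\{0\}$, $b=\deg Q-a$, and $w=W(1)\le1/16$. Thus $F=(1+W)Y$ with $Y\ge0$ supported on $[a,N-b]$. The mass of $P$ outside this interval is at most $w<1/5$, so $a,b\le N/4$. Now
\[
  (1-W+W^2)F=(1+W^3)Y\ge0,\qquad\text{so}\qquad WF\le F+W^2F .
\]
Sum the coefficients over $S$ and use \eqref{eq:Td}. This gives $\frac14mw\le2\tau+2mw^2$. Since $2w^2\le w/8$, we get $w\le16\tau/m=\sigma$. So one of any two complementary factors is minor.

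Now let $P=Q_1\cdots Q_\ell$. By \eqref{eq:sup} and \eqref{eq:flat}, $P$ is not a product of three or fewer minor polynomials. Take the least $j$ for which $Q_1\cdots Q_j$ is not minor. Then $Q_1\cdots Q_{j-1}$ and $Q_{j+1}\cdots Q_\ell$ are minor, so $Q_j$ is not. Hence $P/Q_j$ is minor, and so are its factors.
\end{proof}

Let $\Omega$ be the event that this conclusion holds and $\|F\|_\infty\le M$. On $\Omega$, a nontrivial element of $\Fp(P)$ is a positive factorization of a minor divisor, together with the cofactor of that divisor.

\subsection{Endpoint costs}

Minor factors force the extreme coefficients of $P$ to be small.

\begin{lemma}[Endpoint bounds]\label{lem:end}
Assume $\|F\|_\infty\le M$, and fix $k\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Let $P=Q_1\cdots Q_kR$ be a positive factorization with $Q_j$ minor of type $(a_j,b_j)$. Put $a=\sum a_j$ and $r=\#\{j:a_j>0\}$. Then
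\[
  X_n\le2^kM\sigma^{\max(r-n,1)}\qquad(0\le n<a).
\]
\item If $F$ has $k$ zeros in $|z|\le\rho\le1/2$, counted with multiplicity, then $X_n=O(M\rho^{k-n})$ for $0\le n<k$.
\end{enumerate}
The mirror statements hold for $X_{N-n}$.
\end{lemma}

\begin{proof}
(i) Write $F=Y\prod(1+W_j)$, where $0\le Y\le F$ and $Y$ has no exponent below $a$. The term $Y\prod_{j\in J}W_j$ has coefficients at most $M\sigma^{|J|}$. Its exponents are at least $\sum_{j\notin J}a_j\ge r-|J|$. It therefore contributes to $X_n$, $n<a$, only if $|J|\ge\max(r-n,1)$.

(ii) Write $F=Y\prod_{i\le k}(1-\zeta_i/z)$, where $Y$ has no exponent below $k$. Multiplication by $1-\zeta_i/z$ reduces $\|\cdot\|_\infty$ by at most a factor $2$, so $\|Y\|_\infty\le2^kM$. Expanding the product gives the bound.
\end{proof}

\section{Exact asymptotics for Bernoulli factors}

\subsection{Factors as coordinates}

Fix $r,s\ge0$ with $r+s\ge1$, and let $I=[r,N-s]$. Call $X_n$ \emph{inner} if $n\in I$, and \emph{outer} if $n\in[0,N]\setminus I$. Put $F_I=\sum_{n\in I}X_nz^n$. Let $\cG$ be the event, depending only on the inner weights, that
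\[
  \|F_I\|_\infty\le M,\qquad X_r,\,X_{N-s}\ge\sigma^{1/(2r+2s)} .
\]
For a fixed $C$ and $(e,e')\in[0,C\sigma]^{r+s}$ put
\[
  A=1+\sum_{k=1}^re_kz^{-k},\qquad B=1+\sum_{k=1}^se'_kz^k .
\]
The next lemma lets us use the coefficients of $A$ and $B$ as coordinates for the outer weights. It is a quantitative relative of the local stability theorem \cite[Theorem~4.5]{Klich}.

\begin{lemma}[Outer coordinates]\label{lem:coord}
Fix inner weights satisfying $\cG$. There is a unique real $Y$ supported on $I$ with $[ABY]_n=X_n$ for all $n\in I$. It satisfies $\|Y\|_\infty\le2M$ and
\begin{equation}\label{eq:Y}
  [Y]_n=X_n-[(AB-1)F_I]_n+O\bigl(M\|AB-1\|_1^2\bigr)\qquad(n\in I).
\end{equation}
The map $\Psi$ sending $(e,e')$ to the $r+s$ outer coefficients of $ABY$ is injective, and
\[
  |\det D\Psi|=(1+o(1))X_r^{\,r}X_{N-s}^{\,s}.
\]
The estimates are uniform in $(e,e')$ and in the inner weights.
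\end{lemma}

\begin{proof}
Let $T$ be multiplication by $AB-1$ followed by restriction to $I$. Its norm on $\ell^\infty(I)$ is at most $\|AB-1\|_1=O(\sigma)$. So $Y=(1+T)^{-1}F_I$, and the Neumann series gives the bound on $Y$ and \eqref{eq:Y}. Each partial derivative $\partial Y=-(1+T)^{-1}(\partial T)Y$ has norm $O(M)$.

The outer coefficients of $ABY$ are those of $(AB-1)Y$. The derivatives of this expression in $e_i$ and $e'_i$ are $z^{-i}F_I+O(M\sigma)$ and $z^iF_I+O(M\sigma)$. Order the outer positions as $r-1,\ldots,0$ and $N-s+1,\ldots,N$. Then $D\Psi=D_0+O(M\sigma)$, where $D_0$ is a constant block diagonal matrix. Its two blocks are triangular, with diagonal entries $X_r$ and $X_{N-s}$ respectively. On $\cG$ we have $\|D_0^{-1}\|=O(M^{r+s}\sigma^{-1/2})$. Hence $D_0^{-1}D\Psi$ tends uniformly to the identity. This gives the determinant. It also gives injectivity, since the domain is convex.
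\end{proof}

\subsection{The limiting measure}

Let $\cW_r=\{x\in\R^r:0<x_1<\cdots<x_r\}$, and write $|x|=\sum x_i$. With $e_k(x)$ the elementary symmetric polynomials, put
\[
  \omega_r(x)=\prod_{k=1}^re_k(x)^{\alpha-1}\prod_{i<j}(x_j-x_i),
  \qquad
  \gamma_{r,s}=\binom{r+1}2+\binom{s+1}2 .
\]
The space $\cW_0$ is a point of mass one, with $\omega_0=1$ and $|x|=0$.

Let $E_{r,s}$ be the event that
\[
  F=A_uB_vY,\qquad A_u=\prod_{i=1}^r(1+u_i/z),\quad B_v=\prod_{j=1}^s(1+v_jz),\quad Y\ge0,
\]
for some $u\in\cW_r$ and $v\in\cW_s$ with all entries at most $\sigma$. On this event $r+s$ minor Bernoulli factors can be removed simultaneously. We also need
\[
  E^*=E_{1,0}\cap E_{0,1}\supset E_{1,1},
\]
on which one factor of each kind can be removed separately. With $X'$ an independent copy of $X$, define
\[
  \Lambda(x,y)=\E(xX+yX')^\alpha,\qquad
  \Lambda^*(x,y)=\E\max(xX,yX')^\alpha .
\]

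\begin{proposition}[Limit of the Bernoulli parameters]\label{prop:limit}
We have $\Pr(E_{r,s}\setminus\cG)=o(N^{-\gamma_{r,s}})$, and on $E_{r,s}\cap\cG$ the pair $(u,v)$ is unique. The measure
\[
  N^{\gamma_{r,s}}\Pr\bigl(E_{r,s}\cap\cG,\ N^{1/\alpha}(u,v)\in\cdot\,\bigr)
\]
converges in total variation to the finite measure on $\cW_r\times\cW_s$ with density
\begin{equation}\label{eq:density}
  \alpha^{r+s}\,\E X^{r\alpha}\,\E X^{s\alpha}\,
  \omega_r(x)\,\omega_s(y)\,e^{-\Lambda(|x|,|y|)} .
\end{equation}
The same statements hold for $E^*$, with $r=s=1$ and with $\Lambda^*$ in place of $\Lambda$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:end}(i) and \eqref{eq:cost}, when $\|F\|_\infty\le M$ the event confines the outer weights to a set of probability $N^{-\gamma_{r,s}+o(1)}$. Independently, $\cG$ fails with probability at most $N^{-1/(2r+2s)+o(1)}$. This proves the first assertion. Uniqueness follows from the injectivity of $\Psi$. We treat $E_{r,s}$ first and return to $E^*$ at the end.

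\emph{Change of variables.}
Condition on inner weights satisfying $\cG$, and let $Y=Y(u,v)$ be given by Lemma~\ref{lem:coord}. The event occurs exactly when the outer weights equal $\Psi(e(u),e(v))$ for some allowed $(u,v)$ with $Y\ge0$. Since $e_{i+1}(u)\le r\sigma e_i(u)$,
\[
  [A_uB_vY]_{r-k}=\sum_{i\ge k}e_i(u)[B_vY]_{r-k+i}
  =e_k(u)\bigl(X_r+O(M\sigma)\bigr)=(1+o(1))e_k(u)X_r .
\]
These numbers tend to zero uniformly, so $f(x)\sim\alpha x^{\alpha-1}$ applies to them. The other end is symmetric. The Jacobian of $u\mapsto e(u)$ is the Vandermonde product. The density of $(u,v)$ on $E_{r,s}\cap\cG$ is therefore
\begin{equation}\label{eq:exact}
  (1+o(1))\,\alpha^{r+s}\omega_r(u)\omega_s(v)\,
  \E\bigl[X_r^{r\alpha}X_{N-s}^{s\alpha};\ \cG,\ Y\ge0\bigr],
\end{equation}
uniformly in $(u,v)$. The measure $\omega_r(u)\,du$ is homogeneous of degree $\alpha\binom{r+1}2$. Substituting $(u,v)=h(x,y)$ with $h=N^{-1/\alpha}$ thus produces the factor $N^{-\gamma_{r,s}}$. It remains to find the limit of the expectation and to dominate it. With $\rho=|u|+|v|$, formula \eqref{eq:Y} gives, on $\cG$,
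\begin{equation}\label{eq:linear}
  [Y]_n=X_n-|u|X_{n+1}-|v|X_{n-1}+O(M\rho^2)\qquad(r<n<N-s).
\end{equation}

\emph{Pointwise limit.}
Fix $(x,y)$. For $r+2\le n\le N-s-2$ consider
\[
  \mathcal A_n^\pm=\bigl\{X_n<h(|x|\bar X_{n+1}+|y|\bar X_{n-1})\pm h^{3/2}\bigr\}.
\]
On $\cG$ we have $\mathcal A_n^-\subset\{[Y]_n<0\}\subset\mathcal A_n^+$. At the four remaining indices of $I$, negativity requires $X_n=O(Mh)$, which has probability $o(1)$. For either sign,
\[
  N\Pr(\mathcal A_n^\pm)\to\Lambda(|x|,|y|),\qquad
  \Pr(\mathcal A_n^\pm\cap\mathcal A_{n'}^\pm)\le N^{-2+o(1)}\quad(n\ne n').
\]
The second bound holds because both $X_n$ and $X_{n'}$ must be $O(Mh)$.

We use the following case of the Chen--Stein bound \cite[Theorem~1]{AGG}. If each event $\mathcal A_n$ is independent of the family $(\mathcal A_{n'})_{|n'-n|>2}$, then the probability that none occurs differs from $\exp(-\sum_n\Pr(\mathcal A_n))$ by at most
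\[
  \sum_{|n-n'|\le2}\Pr(\mathcal A_n)\Pr(\mathcal A_{n'})
  +\sum_{0<|n-n'|\le2}\Pr(\mathcal A_n\cap\mathcal A_{n'}).
\]
Here this error is $o(1)$. The events $\mathcal A_n^\pm$ do not involve $X_r$ or $X_{N-s}$. Since $X$ has all moments, events of probability $o(1)$ contribute $o(1)$ to the expectation in \eqref{eq:exact}. That expectation therefore tends to $\E X^{r\alpha}\,\E X^{s\alpha}e^{-\Lambda(|x|,|y|)}$.

\emph{Domination.}
Since $M\rho=o(1)$ uniformly, \eqref{eq:linear} is negative whenever $X_{n\pm1}\ge m$ and $X_n\le m\rho/4$. This configuration has probability at least $c\rho^\alpha$. There are at least $N/4$ disjoint triples of consecutive indices strictly between $r$ and $N-s$. So the expectation in \eqref{eq:exact} is $O(\exp(-c(|x|+|y|)^\alpha/4))$. This bound is integrable against $\omega_r\omega_s$, because $\omega_r(x)\,dx=\prod_ke_k^{\alpha-1}de_k$ and $0<e_k\le e_1^k$. Dominated convergence gives convergence of the densities in $L^1$.

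\emph{The event $E^*$.}
The zeros $-u$ and $-1/v$ are distinct. So $E^*$ says that $F=A_uB_vY$ for a real $Y$ supported on $[1,N-1]$ with $A_uY\ge0$ and $B_vY\ge0$. Formula \eqref{eq:exact} holds with this condition in place of $Y\ge0$. On $\cG$ the coefficients $[A_uY]_0=u[Y]_1$ and $[B_vY]_N=v[Y]_{N-1}$ are positive. For $1<n<N-1$, formula \eqref{eq:linear} gives
\[
  \min\bigl([A_uY]_n,[B_vY]_n\bigr)=X_n-\max(uX_{n+1},vX_{n-1})+O(M\rho^2).
\]
The pointwise limit follows as before, with the maximum in place of the sum. The domination is unchanged, since $\max(u,v)\ge\rho/2$.
\end{proof}

We write $C_{r,s}\in(0,\infty)$ for the integral of \eqref{eq:density}. Thus $\Pr(E_{r,s})\sim C_{r,s}N^{-\gamma_{r,s}}$ and $C_{r,s}=C_{s,r}$.

\section{The number of latent processes}

\begin{theorem}[Quarter-square law]\label{thm:number}
In every admissible ensemble, for fixed $\ell\ge2$,
\[
  \Pr(L(P)\ge\ell)\sim c_\ell N^{-\lfloor\ell^2/4\rfloor},
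  \qquad c_{2j}=2C_{j,j-1},\quad c_{2j+1}=C_{j,j}.
\]
Given $L(P)\ge\ell$, with probability tending to one $P$ is the product of $\ell-1$ minor Bernoulli factors and one further atom. Moreover $c_2=2$, so
\[
  \Pr(P\text{ is positively reducible})\sim\frac2N .
\]
\end{theorem}

\begin{proof}
If $L\ge\ell$, merging factors gives a factorization with exactly $\ell$ factors. On $\Omega$, $\ell-1$ of them are minor, with types $(a_j,b_j)\ne(0,0)$. Put $a=\sum a_j$ and $b=\sum b_j$. Let $r$ and $s$ count the nonzero $a_j$ and the nonzero $b_j$. Then $a\ge r$, $b\ge s$ and $r+s\ge\ell-1$.

By Lemma~\ref{lem:end}(i) and \eqref{eq:cost}, factorizations with $\max(a,b)\ge\ell^2$ occur with probability at most $N^{-\ell^2+o(1)}$. Each of the finitely many other tuples $(a,b,r,s)$ occurs with probability at most $N^{-t+o(1)}$, where
\[
  t=\gamma_{r,s}+(a-r)+(b-s).
\]
The function $\gamma_{r,s}$ increases strictly in each argument. For a given sum $r+s$ it is least exactly when $|r-s|\le1$. Also $\gamma_{j,j-1}=j^2$ and $\gamma_{j,j}=j(j+1)$. Hence $t\ge\lfloor\ell^2/4\rfloor$, with equality only if
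\[
  a=r,\qquad b=s,\qquad r+s=\ell-1,\qquad |r-s|\le1 .
\]
In that case the $\ell-1$ minor factors have total degree $\ell-1$. They are therefore linear, and $E_{r,s}$ occurs almost surely. Conversely, $E_{r,s}$ implies $L\ge r+s+1$.

For odd $\ell$, Proposition~\ref{prop:limit} now gives the asymptotics. For $\ell=2j$ there are two events, $E_{j,j-1}$ and $E_{j-1,j}$. By Lemma~\ref{lem:end}(i) at both ends, their intersection has probability at most $N^{-j(j+1)+o(1)}$, which is negligible. The remaining factor is an atom unless $L\ge\ell+1$, an event of smaller order. Finally,
\[
  C_{1,0}=\alpha\,\E X^\alpha\int_0^\infty x^{\alpha-1}e^{-x^\alpha\E X^\alpha}\,dx=1 .\qedhere
\]
\end{proof}

\begin{corollary}[Uniform measure]\label{cor:uniform}
For the uniform measure on the simplex,
\[
  C_{r,s}=g_rg_s,\qquad g_r=\prod_{i=1}^r\frac{i!}{2^{i-1}} .
\]
Given $E_{r,s}$, the vectors $Nu$ and $Nv$ converge to the ordered eigenvalues of $\frac12G_rG_r^{\mathsf T}$ and $\frac12G'_sG_s'^{\mathsf T}$. Here $G_r$ and $G'_s$ are independent matrices of sizes $r\times(r+1)$ and $s\times(s+1)$, with independent standard real Gaussian entries.
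\end{corollary}

\begin{proof}
Here $\alpha=1$, $\E X^r=r!$ and $\Lambda(x,y)=x+y$. So \eqref{eq:density} is the product of $r!\,e^{-|x|}\prod_{i<j}(x_j-x_i)$ and the same expression in $s$ and $y$. Up to normalization, these are the stated Wishart eigenvalue densities. The Laguerre form of Selberg's integral \cite{Forrester} gives
\[
  \int_{(0,\infty)^r}e^{-|x|}\prod_{i<j}|x_j-x_i|\,dx
  =\prod_{j=0}^{r-1}\frac{\Gamma(1+j/2)\,\Gamma(3/2+j/2)}{\Gamma(3/2)} .
\]
By the duplication formula, the $j$th factor is $2^{-j}(j+1)!$.
\end{proof}

\begin{example}
For $\ell=2,\ldots,7$, the volume fractions with at least $\ell$ latent processes are asymptotic to
\[
  \frac2N,\qquad\frac1{N^2},\qquad\frac2{N^4},\qquad\frac1{N^6},\qquad\frac3{N^9},\qquad\frac9{4N^{12}} .
\]
For comparison, the estimates in \cite[Table~1]{Klich} give $N\widehat\mu_N=2.18,\ 2.08,\ 2.14$ at $N=12,13,14$.
\end{example}

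\section{Nonunique atomizations}

\subsection{The probability of ambiguity}

\begin{theorem}[Failure of unique atomization]\label{thm:unique}
In every admissible ensemble, outside an event of probability at most $N^{-3+o(1)}$, the poset $\Fp(P)$ is one of the following:
\begin{enumerate}[label=(\roman*)]
\item a point;
\item a chain of two elements;
\item a least element and two maximal elements, each consisting of a Bernoulli factor and an atom of degree $N-1$;
\item the lattice of partitions of a three-element set.
\end{enumerate}
The probability that $P$ has more than one atomization is asymptotic to $\kappa N^{-2}$. So is the probability that $\Fp(P)$ is not a lattice. Here
\begin{equation}\label{eq:kappa}
  \kappa=(\alpha\,\E X^\alpha)^2\int_0^\infty\!\!\int_0^\infty(xy)^{\alpha-1}
  \bigl(e^{-\Lambda^*(x,y)}-e^{-\Lambda(x,y)}\bigr)\,dx\,dy>0 .
\end{equation}
For the uniform measure on the simplex,
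\[
  \kappa=\frac{4\pi}{9\sqrt3}-\frac13\approx0.473 .
\]
\end{theorem}

\begin{proof}
Work on $\Omega$. We discard two kinds of events.

First, suppose there are minor divisors of types $(a,b)$ and $(a',b')$, possibly the same divisor, with $a+b'\ge3$. By Lemma~\ref{lem:end}(i), three of the six extreme weights are at most $2M\sigma$. This has probability at most $N^{-3+o(1)}$.

Second, suppose there are two distinct minor divisors with types in $\{(1,0),(2,0)\}$. There are three cases.
\begin{itemize}[leftmargin=2em]
\item Both are linear. Then $F$ has two zeros in $|z|\le\sigma$, so $X_0=O(M\sigma^2)$ and $X_1=O(M\sigma)$ by Lemma~\ref{lem:end}(ii).
\item One is linear and one is quadratic. The quadratic gives $X_1\le2M\sigma$. The linear one gives $F=(1+u/z)Y$ with $Y\ge0$, so $X_0=u[Y]_1\le\sigma X_1\le2M\sigma^2$.
\item Both are quadratic. Their zeros lie in $|z|\le\sqrt\sigma$, since $|W(z)|<1$ outside this disc. Their least common multiple has degree at least three. Hence $X_n=O(M\sigma^{(3-n)/2})$ for $n=0,1,2$.
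\end{itemize}
In each case the exponents of $\sigma$ add up to $3$, so the probability is at most $N^{-3+o(1)}$. We also discard the mirror event.

On what remains, a minor divisor of type $(2,0)$ or $(0,2)$ is the only minor divisor. If there is none, the possible types are $(1,0)$, $(0,1)$ and $(1,1)$, with at most one divisor of each of the first two. Call these $Q_-$ and $Q_+$ when they exist. A divisor of type $(1,1)$ is proportional to $w+z+w'z^2$, with $w,w'>0$ and $w+w'\le\sigma$. It is negative at $z=-1$, so it has one zero in $(-1,0)$ and one in $(-\infty,-1)$. Its two linear factors are minor divisors, so it equals $Q_-Q_+$.

The set of minor divisors is therefore empty, a singleton, $\{Q_-,Q_+\}$, or $\{Q_-,Q_+,Q_-Q_+\}$. By Theorem~\ref{thm:rigid} these give the posets (i)--(iv). Only (iii) has several maximal elements, and only (iii) is not a lattice. Outside the discarded events it occurs exactly on $E^*\setminus E_{1,1}$. Proposition~\ref{prop:limit} gives \eqref{eq:kappa}, and $\kappa>0$ because $\Lambda^*<\Lambda$ for $x,y>0$.

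For exponential weights, $\Lambda=x+y$ and $\Lambda^*=x+y-xy/(x+y)$. Substitute $(x,y)=\rho(t,1-t)$ and integrate over $\rho$:
\[
  \kappa=\int_0^1\Bigl(\frac1{(1-t+t^2)^2}-1\Bigr)dt
  =\frac23+\frac{4\pi}{9\sqrt3}-1 .\qedhere
\]
\end{proof}

\begin{remark}
Formula \eqref{eq:linear} shows the mechanism. Removing $Q_-$ subtracts about $uX_{n+1}$ from $X_n$, and removing $Q_+$ subtracts about $vX_{n-1}$. The atomization is ambiguous when every weight can bear each subtraction alone, but some small weight cannot bear both.
\end{remark}

\subsection{Entropy of the competing atomizations}

Following \cite{Klich}, let $H$ denote the Shannon entropy of the coefficient vector. In case (iii) the two atomizations have latent entropies
\[
  \Delta_\pm=H(Q_\pm)+H(P/Q_\pm)-H(P),
\]
and the factorization entropy is $S_{\rm fac}(P)=H(P)+\max(\Delta_-,\Delta_+)$. Proposition~3.5 of \cite{Klich} gives a family in which two atomizations have unequal entropies. This turns out to be the typical form of nonuniqueness.

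\begin{corollary}[Limiting latent entropies]\label{cor:entropy}
Condition an admissible ensemble on nonuniqueness. Then case (iii) has probability tending to one, and
\[
  \frac{\alpha N^{1/\alpha}}{\log N}\,(\Delta_-,\Delta_+)
\]
converges in law to the distribution with density proportional to the integrand in \eqref{eq:kappa}. For the uniform measure, $\Delta_-/(\Delta_-+\Delta_+)$ has limiting density $\kappa^{-1}\bigl((1-t+t^2)^{-2}-1\bigr)$ on $(0,1)$.
\end{corollary}

\begin{proof}
Subtracting the two limits in Proposition~\ref{prop:limit} shows that $N^{1/\alpha}(u,v)$ has the stated conditional limit. By symmetry it suffices to prove that w.o.p.\ $\Delta_-=(1+o(1))u\log(1/u)$, uniformly in $u\le\sigma$.

Let $\nu=u/(1+u)$ and $R=P/Q_-$, so that $P=\nu R+(1-\nu)zR$. By the chain rule, $\Delta_-$ is the conditional entropy of the Bernoulli summand given the total count. Keeping only the terms in which this summand is zero gives
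\[
  \nu\sum_n[R]_n\log\frac{[P]_n}{\nu[R]_n}\le\Delta_-\le H(Q_-)=(1+o(1))u\log(1/u).
\]
Every term on the left is nonnegative, and $\|R\|_\infty\le2M/F(1)$. By Lemma~\ref{lem:conc}, w.o.p.\ at most $2N/M^2$ of the weights are below $M^{-2/\alpha}$. Their indices carry $R$-mass $O(1/M)$. At every other index the logarithm is at least $\log(1/\nu)-O(\log M)$, which is $(1-o(1))\log(1/u)$.
\end{proof}

\subsection{Arbitrary patterns of ambiguity}

Although only four posets occur at order $N^{-2}$, a large family appears at higher orders. Let $\cK$ be a simplicial complex on $\{1,\ldots,k\}$, $k\ge1$, containing all singletons. Let $\Pi(\cK)$ be the set of partitions of $\{0,1,\ldots,k\}$ in which the complement of the block containing $0$ is a face of $\cK$. Order it by refinement, with finer partitions larger. Its maximal elements correspond to the maximal faces $S$ and have $|S|+1$ blocks.

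\begin{theorem}[Realization with polynomial probability]\label{thm:patterns}
For every admissible ensemble and every such $\cK$ there is a constant $C$ such that, for all large $N$,
\[
  \Pr\bigl(\Fp(P)\cong\Pi(\cK)\bigr)\ge N^{-C}.
\]
The bound holds for isomorphisms that match the number of factors with the number of blocks.
\end{theorem}

\begin{proof}
Take $r=k(k+1)/2$, $s=0$ and $\epsilon=N^{-1/\alpha}M^{-2}$. Fix $x_0>0$ with $f(x)\ge\frac\alpha2x^{\alpha-1}$ on $(0,2x_0]$, and let $\eta>0$ be small in terms of $k$. For $1\le i\le k$ put
\[
  A_i=1+\epsilon\sum_{d=1}^it_{i,d}z^{-d},\qquad
  t_{i,i}\in[1,1+\eta],\quad t_{i,d}\in[\eta,2\eta]\ \ (d<i).
\]
The parameters $t$ range over a fixed box in $\R^r$. Write $A_S=\prod_{i\in S}A_i$ and $A=A_1\cdots A_k$. The zeros of $A_i$ have modulus of order $\epsilon^{1/i}$, so the polynomials $z^iA_i$ are pairwise coprime.

\emph{The event.}
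For each nonface $T$ of $\cK$ choose $n_T>2r$, independent of $N$, so that the intervals $[n_T,n_T+k]$ are disjoint. Require
\[
  \frac{X_{n_T}}{\epsilon x_0}\in\Bigl[|T|-\frac23,\,|T|-\frac13\Bigr],\qquad
  \frac{X_{n_T+i}}{x_0}\in
  \begin{cases}[1,1+\eta],&i\in T,\\ [\eta,2\eta],&i\in\{1,\ldots,k\}\setminus T.\end{cases}
\]
Require also $X_r,X_N\in[x_0,2x_0]$, and $X_n\in[N^{-1/\alpha},M]$ for all other inner weights. The last condition has probability tending to $e^{-1}$. So the requirements together have probability at least $N^{-O(1)}$, and they imply $\cG$. Let $Y$ be given by Lemma~\ref{lem:coord} with $B=1$. Finally, require that the outer weights make $F=AY$ for some $t$.

\emph{The divisors $A_S$.}
Let $S^c$ be the complement of $S$ in $\{1,\ldots,k\}$. For $r\le n\le N$, formula \eqref{eq:Y} gives
\[
  [A_{S^c}Y]_n=X_n-\epsilon\sum_{i\in S}\sum_{d\le i}t_{i,d}X_{n+d}+O(M\epsilon^2).
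\]
Unless $n$ is one of the $n_T$, this is positive, because $\epsilon M=o(N^{-1/\alpha})$. In particular $[Y]_r,\ldots,[Y]_{2r}$ are positive, so the coefficients with $n<r$ are nonnegative. At $n=n_T$ the value is
\[
  \epsilon x_0\bigl(|T\setminus S|-\vartheta+O(k^2\eta)+o(1)\bigr),\qquad\vartheta\in[\tfrac13,\tfrac23].
\]
For small $\eta$ this is negative exactly when $T\subset S$. Thus $F/A_S=A_{S^c}Y\ge0$ if and only if $S\in\cK$.

\emph{Probability of the event.}
The map from $t$ to the coefficients of $A$ is at most $r!$-to-one. Its Jacobian is a polynomial in $(t,\epsilon)$. This polynomial is not zero, since multiplication of monic polynomials has invertible differential at pairwise coprime factors. Taking the lowest power of $\epsilon$ that occurs in it, we see that the image of the box has volume at least $\epsilon^{O(1)}$. By Lemma~\ref{lem:coord}, the same holds after applying $\Psi$.

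All $r+1$ coefficients of $A$ are at least $(\eta\epsilon)^k$. Also $[Y]_r\ge x_0/2$, and $[Y]_{r+1},\ldots,[Y]_{2r}$ are positive. So the outer coefficients of $AY$ lie between $(\eta\epsilon)^kx_0/2$ and $O(\epsilon M)$. In this range $f\ge N^{-O(1)}$. Our event therefore has probability at least $N^{-O(1)}$, and so does its intersection with $\Omega$.

\emph{No other minor divisors.}
Let $qz^a(1+W)$ be a minor divisor of type $(a,b)$. Since $X_r,X_N\ge x_0$, Lemma~\ref{lem:end}(i) gives $a\le r$ and $b=0$. The zeros of $1+W$ then lie in $|z|\le\sigma^{1/r}$. The polynomial $Y/z^r$ has no zero there, because its constant term is at least $x_0/2$ and its coefficients are bounded by $2M$. So the zeros of $1+W$ are among those of $A$.

Let $S$ be the set of $i$ such that $A_i$ divides $1+W$. Then $G=(1+W)/A_S$ is a polynomial in $1/z$ with $\|G-1\|_\infty=O(\sigma)$. Suppose $G\ne1$. Let $i$ be the largest index such that $G$ shares zeros with $A_i$, and let $j$ be their number, so that $0<j<i$. The other zeros of $G$ have modulus $o(\epsilon^{1/i})$. Hence $|[G]_{-j}|$ is of order $\epsilon^{j/i}$. But $\epsilon^{j/i}/\sigma\to\infty$, a contradiction. Thus $1+W=A_S$.

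Conversely, $A_S(1)-1=O(\epsilon)$, which is less than $\sigma$. The minor divisors are therefore exactly the shifted and normalized $A_S$ with $\emptyset\ne S\in\cK$. By Theorem~\ref{thm:rigid}, the positive factorizations of $P$ are the groupings of the pairwise coprime polynomials $Y/z^r,zA_1,\ldots,z^kA_k$ indexed by $\Pi(\cK)$.
\end{proof}

\begin{corollary}[Prescribed lengths]
Let $\ell_1,\ldots,\ell_p\ge2$ be integers, with $p\ge1$ and repetitions allowed. For all large $N$, a fraction at least $N^{-O(1)}$ of the simplex consists of polynomials with exactly $p$ atomizations, of lengths $\ell_1,\ldots,\ell_p$.
\end{corollary}

\begin{proof}
Take for $\cK$ the disjoint union of simplices with $\ell_1-1,\ldots,\ell_p-1$ vertices.
\end{proof}

This extends the examples of large ratios and gaps in \cite{CCMS} to arbitrary length patterns, on sets of positive volume. The model for results of this kind is Kainrath's theorem \cite{Kainrath} on Krull monoids with infinite class group and prime divisors in every class.

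\section{Open problems}

\begin{enumerate}[leftmargin=2em]
\item Find the exact order of the probability in Theorem~\ref{thm:patterns} as a function of $\cK$. Our proof gives only a polynomial lower bound.
\item Characterize the finite posets that occur with polynomial probability.
\item Estimate $\Pr(L\ge\ell)$ when $\ell$ grows with $N$. The extreme case $\ell=N$ is the real-rooted sector.
\item Determine the probability of nonuniqueness in the moment-constrained ensembles of \cite{Klich}, which are not covered by Definition~\ref{def:ens}.
\end{enumerate}

\section{Conclusion}

In the admissible ensembles, positive factorizations of large degree come from unusually small probabilities at the two ends of the support. The smallest probabilities in the interior decide which of the resulting factors can be removed, and which can be removed together. The first effect gives the exponents $\lfloor\ell^2/4\rfloor$. The second makes ambiguity occur at order $N^{-2}$, the same order as a decomposition into three processes.

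\end{document}
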